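# Tempered Overfitting without a Limit: Symmetry Breaking in Bias-Less ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitting is called benign, tempered or catastrophic according to the limit of the test error. We ask whether this limit must exist, and show that it can fail to exist in the basic model of Kornowski, Yehudai and Shamir. We consider their bias-less 2-layer ReLU networks, with inputs uniform on the circle and constant labels flipped with probability $p$. For every $p\in(0,\frac12)$, the clean test error of the max-margin network converges in distribution to a non-constant random variable, which we identify. Along a growing sample it almost surely oscillates forever. The network also breaks the rotational symmetry of the distribution. For small $p$, with probability about $0.8$, its error rate ranges from about $p/3$ in one random direction to about $2p$ in the opposite one. Moving one correctly labeled input, out of $m$, by $O(1/m)$ can set this direction at will. Finally, we show that a single sample admits local minima of the max-margin problem with different limiting errors.

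## 1 Introduction

A predictor that interpolates noisy labels is usually judged by the value that its clean test error approaches as the sample grows. Following Mallinar et al. (2022), the overfitting is benign if this value is $0$, catastrophic if it is $\frac12$, and tempered if it lies in between.

Kornowski, Yehudai and Shamir (2023) studied this trichotomy for 2-layer ReLU networks, with uniform inputs and a constant target whose labels are flipped at rate $p$. They proved tempered overfitting on an interval and benign overfitting on a high-dimensional sphere. They also showed that the latter can fail once the bias terms are removed.

The usual explanation of tempered overfitting is local. Each flipped label spoils a small neighborhood, as it does for the nearest neighbor rule, so the test error is a sum of many small and nearly independent terms. If so, the error should concentrate, the mistakes should be spread as evenly as the noise, and no single sample should matter. This suggests a question that comes before the trichotomy:

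*Does the clean test error of a max-margin network converge at all?*

We give a negative answer for the bias-less networks and the spherical distribution of Kornowski et al., in dimension $d=2$. All three predictions of the local explanation fail there.

**Our contributions:**

- **Symmetry breaking (Theorem 3.1 and Proposition 3.2).** The linear part $\mathbf u$ of the max-margin network converges in distribution to a nonzero random vector with an explicit law. The error rate near an input $\mathbf x$ is a non-constant function of $\mathbf u\cdot\mathbf x$.
- **No limiting error (Corollary 3.3).** The clean test error is of order $p$, but its limit in distribution is random. Along one infinite sample, its limit points almost surely include a whole interval.
- **One sample controls the pattern (Theorem 4.1).** A vanishing perturbation of one correctly labeled input steers $\mathbf u$ to any prescribed unit vector.
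- **Local minimality does not determine the error (Theorem 4.2).** Every vector in the open unit disc is the limiting linear part of some local minimum.

### 1.1 Related work

For univariate networks with biases, Kornowski et al. (2023) bound the error of local minima between $cp$ and $Cp$. They obtain polynomial bounds for KKT points by building on Safran et al. (2022). The sharpest published description we know of is due to Drabik et al. (2026). Under a mild condition on the inputs, they show that global minimizers pass through both samples at every label change and have one kink in each intermediate run of equal labels. The resulting classifier is the nearest neighbor rule, whose clean error tends to $p$ (Cover and Hart, 1967). Our Lemma A.1 adapts their single-kink argument, and that of Boursier and Flammarion (2023), to unequal margins. What is new here is that the margins depend on a global parameter, which stays random in the limit.

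Joshi et al. (2024) observed that close pairs of inputs create heavy-tailed spikes in univariate regression, which make unbounded losses diverge. Our loss is bounded, and any one spike contributes nothing in the limit. Close pairs matter here because they change the predictor far away from themselves. Zhu and Lu (2026) study heavy tails in the risk of linear interpolators. Non-benign overfitting has also been established for networks with binary weights (Harel et al., 2024) and for Sobolev interpolation (Karhadkar et al., 2026). We are not aware of an earlier random limit for the error of a max-margin network on a fixed distribution.

Nakkiran and Bansal (2020) conjectured that interpolating classifiers reproduce the noise rate within simple regions of the input space. The learning rule studied here does not, even on half circles.

Two further ingredients are known. The odd part of a bias-less 2-layer network is linear (Basri et al., 2019; Zhang et al., 2025). The limit law of a minimizer can be read off from the limit of a convex objective (Pollard, 1991; Davis et al., 1992).

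## 2 Preliminaries

**Notation.** Vectors are bold, $\sigma(z)=z_+=\max\{z,0\}$, and $z_-=(-z)_+$. We fix $p\in(0,\frac12)$ and put $q=1-p$. Limits are taken as $m\to\infty$ unless stated otherwise, and implicit constants may depend on $p$. We write $\Rightarrow$ for convergence in distribution, and "w.h.p." means with probability tending to one.

**Setting.** The inputs $\mathbf x_1,\dots,\mathbf x_m$ are independent and uniform on $\mathbb S^1$. The labels are independent of them and of each other, with $\Pr[y_i=-1]=p$ and $\Pr[y_i=1]=q$. The network and its clean test error are
$$N_{\boldsymbol\theta}(\mathbf x)=\sum_{j=1}^n v_j\sigma(\mathbf w_j\cdot\mathbf x),\qquad L_{\rm cl}(N_{\boldsymbol\theta})=\Pr_{\mathbf x\sim{\rm Unif}(\mathbb S^1)}[N_{\boldsymbol\theta}(\mathbf x)\le0].$$
The width $n=n(m)\ge2m$ is otherwise arbitrary. Since $\sigma(z)=(|z|+z)/2$, the network is an even function plus $\mathbf u\cdot\mathbf x$, where
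$$\mathbf u=\mathbf u(\boldsymbol\theta)=\tfrac12\sum_jv_j\mathbf w_j$$
is its *linear part*.

**Implicit bias.** We study the max-margin problem
$$\min\|\boldsymbol\theta\|^2\quad\text{s.t.}\quad y_iN_{\boldsymbol\theta}(\mathbf x_i)\ge1\quad\forall i\in[m].\tag{1}$$
Its global minima describe the regularized logistic loss as the regularization vanishes (Wei et al., 2019). Its KKT points, which include its local minima, describe the limiting directions of gradient flow (Lyu and Li, 2020; Ji and Telgarsky, 2020).

## 3 The max-margin network has a random limit

For $a\in[-1,1]$ and $\alpha=|a|$, define two random variables of mean $2$:

- $c_\alpha$ equals $2+2\alpha,\ 2,\ 2-2\alpha$ with probabilities $\frac14,\frac12,\frac14$.
- $\nu_\alpha$ equals $2+\alpha,\ 2-p\alpha,\ 2-q\alpha,\ 2-2\alpha$ with probabilities proportional to $1,p,q,pq$.

Let
$$\varphi_p(a)=\mathbb E[c_\alpha\log c_\alpha]-\mathbb E[\nu_\alpha\log\nu_\alpha],\qquad \Gamma_p(r)=\frac2\pi\int_0^{\pi/2}\varphi_p'(r\cos t)\cos t\,dt.$$
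The function $\Gamma_p$ is finite, continuous and strictly increasing on $[0,1]$, with $\Gamma_p(0)=0$ (Appendix B.1). We also use a *local error rate* $g_p:(-1,1)\to[0,1]$, a continuous function defined in Eq. (7). We set it to zero outside $(-1,1)$.

**Theorem 3.1.** *Let $\boldsymbol\theta_m$ be any global minimum of Problem (1). Then $\mathbf u(\boldsymbol\theta_m)\Rightarrow\mathbf U$, where $\mathbf U$ is rotation invariant, $\|\mathbf U\|\le1$, and*
$$\Pr[\|\mathbf U\|>r]=\frac1{\sqrt{1+\Gamma_p(r)^2}},\qquad0\le r<1.$$
*Moreover, in probability,*
$$\sup_{\text{arcs }I}\Big|\Pr_{\mathbf x}[\mathbf x\in I,\ N_{\boldsymbol\theta_m}(\mathbf x)\le0]-\mathbb E_{\mathbf x}\big[\mathbb 1\{\mathbf x\in I\}\,g_p(\mathbf u(\boldsymbol\theta_m)\cdot\mathbf x)\big]\Big|\to0.\tag{2}$$

**Proposition 3.2.** *We have $pq/4\le g_p\le4p$ on $(-1,1)$. For $\alpha=|a|\le\frac12$,*
$$g_p(a)=p-\frac{2pq(q-p)\alpha^2}{(2+\alpha)(2-p\alpha)(2-q\alpha)}-2pq\,a\,\mathbb E[1/\nu_\alpha].\tag{3}$$
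*For every $a\in(-1,1)$,*
$$\lim_{p\to0}\frac{g_p(a)}p=\frac1{2+a}+\frac{(1-2a)_+}{2-a}.\tag{4}$$

Thus the network learns a linear trend of the same order as its margin, although the distribution contains none. The law of $\|\mathbf U\|$ has support $[0,1]$ and an atom at $1$. As $p\to0$, the mass of this atom tends to $(5-2\sqrt3)^{-1/2}\approx0.81$. On this event, Eq. (4) gives error rates running from $p/3$ near $\mathbf U$ to $2p$ near $-\mathbf U$.

The gains on one side do not cancel the losses on the other. Let
$$\Psi_p(r)=\frac1\pi\int_0^\pi g_p(r\cos t)\,dt.$$
By Eq. (3), $\Psi_p(0)=p$, whereas $\Psi_p(r)<p$ for $0<r\le\frac12$.

**Corollary 3.3.** *We have $L_{\rm cl}(N_{\boldsymbol\theta_m})\Rightarrow\Psi_p(\|\mathbf U\|)$, and this limit is not almost surely constant. If the samples are the prefixes of one infinite i.i.d. sequence, then almost surely every point of the non-degenerate interval $\Psi_p([0,1])$ is a limit point of $L_{\rm cl}(N_{\boldsymbol\theta_m})$.*

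The total error fluctuates much less than the local rate does. For small $p$, Eq. (4) gives $\Psi_p(\frac12)\approx0.967p$ and $\Psi_p(1)\approx1.045p$. The network is then infinitely often better, and infinitely often worse, than the nearest neighbor rule.

The idea of the proof, which is completed in Appendix C, is as follows. Identify antipodal points. Once $\mathbf u$ is fixed, the even part solves a univariate problem in which sample $i$ requires margin $1-y_i\mathbf u\cdot\mathbf x_i$. Its cost is essentially twice the sum of its slopes at the label changes. Slopes are inversely proportional to gaps, so the cost is of order $m^2\log m$.

Inside the unit disc, this leading term does not depend on $\mathbf u$. Two terms of order $m^2$ therefore decide. The first is a deterministic convex function of $\mathbf u$, contributed by all the typical gaps. The second is a random linear function, contributed by the few most nearly antipodal pairs with opposite labels. Its coefficient has a Cauchy limit. Neither term ever dominates, so the minimizer remains random.

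## 4 Sensitivity to the sample and to the solution

Since a few pairs of samples balance all the others, a single pair can overrule them.

**Theorem 4.1.** *Fix $\mathbf u_0\in\mathbb S^1$. W.h.p. one can move a single input labeled $+1$ along the circle, by at most $8/m$, with the following effect. Any global minimum $\boldsymbol\theta_m$ for the modified sample satisfies Eq. (2), and $\mathbf u(\boldsymbol\theta_m)\to\mathbf u_0$ in probability.*

Even for an unmodified sample, the limiting error depends on which solution is selected.

**Theorem 4.2.** *Fix $\mathbf u_0$ with $\|\mathbf u_0\|<1$. W.h.p. Problem (1) has a local minimum $\boldsymbol\theta_m$ such that Eq. (2) holds and $\mathbf u(\boldsymbol\theta_m)\to\mathbf u_0$ in probability. In particular, $L_{\rm cl}(N_{\boldsymbol\theta_m})\to\Psi_p(\|\mathbf u_0\|)$ in probability.*

Consequently, no argument based only on the KKT conditions, or on local minimality, can determine the error in this setting. The proof uses the fact that each kink can be produced by a neuron facing either way. This choice affects only the linear part, and it cannot be changed by a small perturbation. We choose the orientations so that moving $\mathbf u$ away from $\mathbf u_0$ costs order $m^2\log m$.

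## 5 Discussion

We showed that an error of order $p$ need not have a limit, and that uniform label noise need not produce uniformly spread mistakes. The overfitting profile in this setting is a probability distribution for each $p$.

Our results are specific to $d=2$, where reciprocal distances between neighboring inputs have infinite mean. We do not know whether the error concentrates in every fixed $d\ge3$, or for deeper bias-less networks. We also do not determine which solution gradient flow selects at finite width. By Theorem 4.2, this requires studying the trajectory.

## A Reduction to a univariate problem

### A.1 The even part

Let $\mathbf x(t)=(\cos t,\sin t)$, with derivative $\mathbf x'(t)$. Then
$$N_{\boldsymbol\theta}(\pm\mathbf x(t))=F(t)\pm\mathbf u\cdot\mathbf x(t),\qquad F(t)=\tfrac12\sum_jv_j|\mathbf w_j\cdot\mathbf x(t)|.$$
Let $\mathcal E$ consist of the continuous $\pi$-periodic functions that are piecewise of the form $\mathbf b\cdot\mathbf x(t)$, with finitely many pieces per period. At a kink $\tau$ where $F'$ jumps by $\kappa$, the vector $\mathbf b=F\mathbf x+F'\mathbf x'$ jumps by $\kappa\mathbf x'(\tau)$. Put $V(F)=\sum|\kappa|$, summed over one period. This is the length of the polygonal path traced by $\mathbf b$. We have
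$$F(t)=\tfrac12\sum\kappa\,|\sin(t-\tau)|,$$
because the difference of the two sides has no kinks and is $\pi$-periodic.

Every network satisfies $V(F)\le\sum_j|v_j|\|\mathbf w_j\|\le\frac12\|\boldsymbol\theta\|^2$. Conversely, for either *orientation* $o\in\{\pm1\}$, the neuron $\kappa\,\sigma(o\,\mathbf x'(\tau)\cdot\mathbf x)$ produces the kink $(\tau,\kappa)$. With balanced weights, it adds $|\kappa|$ to $\frac12\|\boldsymbol\theta\|^2$ and $\frac12o\kappa\mathbf x'(\tau)$ to $\mathbf u$.

Write $\mathbf x_i=s_i\mathbf x(t_i)$ with $s_i=\pm1$, ordered so that $0\le t_1<\dots<t_m<\pi$. Extend the sample by $(t_{i+m},y_{i+m},s_{i+m})=(t_i+\pi,y_i,-s_i)$. Define
$$h_i(\mathbf u)=1-y_i\mathbf u\cdot\mathbf x_i,\qquad C(\mathbf u)=\min\{V(F):F\in\mathcal E,\ y_iF(t_i)\ge h_i(\mathbf u)\ \forall i\}.$$
The set $\{(F(t_i))_{i\le m}:V(F)\le1\}$ is the convex hull of a symmetric compact set, and it spans $\mathbb R^m$. Hence $C$ is finite and convex. By Carathéodory's theorem, the minimum is attained with at most $m$ kinks.

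### A.2 The sample

By the exponential representation of uniform spacings, there is a random scale $\Lambda$ with $\Lambda/m\to1/\pi$ such that $E_i=\Lambda(t_{i+1}-t_i)$, $1\le i<m$, are independent ${\rm Exp}(1)$ variables. They are independent of the labels and of the uniform signs $s_i$.

Put $K=\lceil\log^2m\rceil$, $\delta=K^2/\Lambda$ and $\eta=m^{-1/4}$. We work on the following event:

1. Any $K$ consecutive samples include all four values of $(y,s)$, and $E_i\le K$ for all $i$.
2. $|t_i-\pi i/m|\le m^{-1/3}$ for all $i$, and $m/4\le\Lambda\le m$.
3. $\sum_{i\le m}1/E_i\le mK$.

It holds w.h.p. The first item follows from a union bound, and the second from the Dvoretzky–Kiefer–Wolfowitz inequality. For the third, w.h.p. $\min_iE_i\ge m^{-2}$, and the sum truncated at this level has mean $O(m\log m)$.

Item 1 has a consequence that we use twice. For bounded $\mathbf u$ and large $m$:

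> $(*)$ Any $K$ consecutive samples include one of each label with $h_i(\mathbf u)\ge\frac12$.

Indeed, $\mathbf u\cdot\mathbf x(t)$ varies by $O(\delta)$ across these samples, and both signs $s$ occur with each label.

### A.3 Zigzags

A *run* is a maximal block of equal labels, and a *switch* is an index $k$ with $y_k\ne y_{k+1}$. The neighboring switches are denoted $k^-$ and $k^+$. Sums over $k$ range over the switches in $[m]$. A *line* at $k$ is a function
$$\ell_k(t)=y_{k+1}S_k\sin(t-z_k),\qquad S_k>0,\quad z_k\in(t_k,t_{k+1}).$$
Its vector is $\mathbf b_k=y_{k+1}S_k\mathbf x'(z_k)$. It is *admissible* if $y_j\ell_k(t_j)\ge h_j(\mathbf u)$ on both adjacent runs.

Consecutive lines cross once in the *tent* $[z_k,z_{k^+}]$, whose length is at most $\delta$. The *zigzag* of a family of lines follows $\ell_k$ up to the crossing and $\ell_{k^+}$ after it. It satisfies the constraints exactly when all its lines are admissible. The size of its kink in the tent satisfies
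$$(1-\delta^2)(S_k+S_{k^+})\le\|\mathbf b_{k^+}-\mathbf b_k\|\le S_k+S_{k^+}.\tag{5}$$

**Lemma A.1.** *Let $F$ attain $C(\mathbf u)$, and suppose that $|\mathbf u\cdot\mathbf x(t)|<1$ on an interval $J\subseteq\mathbb R$. Except within $O(\delta)$ of the endpoints of $J$, the function $F$ is a zigzag of admissible lines on $J$.*

*Proof.* The $h_i$ are positive on $J$, so we can choose a zero $z_k\in(t_k,t_{k+1})$ of $F$ at each switch. Let $S_k$ be the maximum of $y_{k+1}F(t)/\sin(t-z_k)$ over $[z_{k^-},z_{k^+}]\setminus\{z_k\}$. This ratio is constant on each side near $z_k$, zero at the endpoints, and positive at the samples. So the maximum is attained at an interior point $\zeta_k$.

The resulting line satisfies $y\ell_k\ge yF$ on each adjacent tent, where $y$ is the label of that tent. In particular it is admissible. Also, $F-\ell_k$ has a local extremum of value zero at $\zeta_k$. Therefore $\mathbf b_k$ lies on the segment joining the two one-sided values of $\mathbf b$ at $\zeta_k$.

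Let $\tau$ be the crossing of $\ell_k$ and $\ell_{k^+}$. If $\zeta_k>z_k$, then $y\ell_k(\zeta_k)=yF(\zeta_k)\le y\ell_{k^+}(\zeta_k)$. So in all cases $\zeta_k\le\tau$, and similarly $\tau\le\zeta_{k^+}$.

If $\zeta_k<\zeta_{k^+}$, replace $F$ on $[\zeta_k,\zeta_{k^+}]$, periodically, by $\ell_k$ before $\tau$ and by $\ell_{k^+}$ after it. This preserves continuity and the constraints. It replaces the path of $\mathbf b$ from $\mathbf b_k$ to $\mathbf b_{k^+}$ by a segment. By minimality, that path was already straight. Jumps at distinct points of the interval are not parallel, so the path had only one jump, and the replacement equals $F$. Applying this to every $k$ proves the lemma. ∎

## B The local model

We now freeze $\mathbf u\cdot\mathbf x(t)$ at a value $a\in(-1,1)$, replace sines by their arguments, and rescale distances by $\Lambda$. Put $\alpha=|a|$. Sample $j$ has *height* $1-ay_js_j$. It is *tall* if its height is $1+\alpha$, and *short* otherwise. When $a=0$, we call it tall if $y_js_j=-1$.

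For a switch $k$, let $T^L$ be the rescaled distance from sample $k$ to the nearest tall sample of its run, with $T^L=\infty$ if there is none. Define $T^R$ in the same way from sample $k+1$, and set
$$D^{L}(x)=\max\{(1-\alpha)x,\ (1+\alpha)x-T^{L}\},$$
with $D^R$ defined likewise. A straight line of absolute slope $1/x$ clears all heights in the left run exactly when its zero is at least $D^L(x)$ to the right of sample $k$. The same holds on the right. The smallest feasible slope is thus $1/\rho_k(a)$, where $\rho_k(a)$ solves
$$D^L(\rho)+D^R(\rho)=E_k.$$
Note that $E_k/4\le\rho_k\le E_k/(2-2\alpha)$. Put $\xi_k=y_ks_k+y_{k+1}s_{k+1}$ and define $R_k$ by
$$\frac1{\rho_k(a)}=\frac{2-a\xi_k}{E_k}+R_k(a).\tag{6}$$
The left side is the maximum, over pairs of samples from the two runs, of their total height divided by their distance. The first term on the right comes from the pair $(k,k+1)$. Hence $R_k$ is nonnegative and convex. It vanishes unless $\min\{E_{k-1},E_{k+1}\}\le2\rho_k$. So for $\alpha\le1-\epsilon$,
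$$R_k(a)=O_\epsilon(W_k),\qquad W_k=\frac1{E_k+\min\{E_{k-1},E_{k+1}\}},\qquad\mathbb EW_k^{3/2}<\infty.$$

Let $B$ be the distance between the zeros of the optimal straight lines at $k$ and $k^+$, and let $\Sigma=\rho_k+\rho_{k^+}$. The part of this tent on which their zigzag is at most $-a$ has length
$$A_k(a)=\begin{cases}(B-a_+\Sigma)_+&y_{k+1}=-1,\\ \min\{B,a_-\Sigma\}&y_{k+1}=+1.\end{cases}$$
Set $\xi_i=R_i=A_i=0$ when $i$ is not a switch. Expectations of these quantities refer to a two-sided i.i.d. sequence $(E_i,y_i,s_i)_{i\in\mathbb Z}$. We define
$$g_p(a)=\mathbb E\,A_0(a).\tag{7}$$
The function $A_0$ is continuous, and is bounded by the length of a run together with its two adjacent gaps. This bound is integrable, so $g_p$ is continuous.

### B.1 Explicit formulas

Condition on a switch at $0$ and on its two labels. Then $T^L,T^R,E_0$ are independent. Consider a side whose label has probability $r\in\{p,q\}$. Its variable $T$ has mass $\frac12$ at $0$, density $\frac r4e^{-(1-r/2)t}$ on $(0,\infty)$, and its remaining mass at $\infty$. Integrating gives
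$$H_r(x):=\mathbb Ee^{-D(x)}=\frac{e^{-(1+(1-r)\alpha)x}+(1-r)e^{-(1-\alpha)x}}{2-r}.$$
Therefore
$$\Pr[\rho_0>x]=H_p(x)H_q(x)=\mathbb Ee^{-\nu_\alpha x},\qquad\mathbb E\rho_0=\mathbb E[1/\nu_\alpha].$$
The variable $E_0/(2-a\xi_0)$ is at least $\rho_0$ and has tail $\mathbb Ee^{-c_\alpha x}$. It follows that
$$\mathbb E[R_0(a)\mid\text{switch}]=\int_0^\infty\frac{\mathbb Ee^{-c_\alpha x}-\mathbb Ee^{-\nu_\alpha x}}{x^2}\,dx=\varphi_p(a).\tag{8}$$
Here we used $\mathbb Ec_\alpha=\mathbb E\nu_\alpha$ and $\int_0^\infty(e^{-cx}-1+cxe^{-x})x^{-2}dx=c\log c-c$.

In particular $\varphi_p$ is convex. On $[0,1)$,
$$\varphi_p'(a)=\tfrac12\log\tfrac{1+a}{1-a}-\frac{\log(2+a)-p^2\log(2-pa)-q^2\log(2-qa)-2pq\log(2-2a)}{2+pq}.$$
This function vanishes at $0$, is analytic, and diverges logarithmically at $1$. It is therefore strictly increasing, and $\Gamma_p$ has the properties stated in Section 3.

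As $p\to0$, $\varphi_p'(a)\to\operatorname{artanh}a-\operatorname{artanh}(a/2)$. Since $\frac2\pi\int_0^{\pi/2}\operatorname{artanh}(r\cos t)\cos t\,dt=(1-\sqrt{1-r^2})/r$, we get $\Gamma_p(1)\to\sqrt3-1$. This gives the stated mass of the atom.

*Proof of Proposition 3.2.* Let $D_-$ and $D_+$ belong to the negative and positive sides of a switch. Then
$$\begin{aligned}\Delta:=\mathbb E[D_-(\rho_0)-D_+(\rho_0)]&=\int_0^\infty\mathbb E\big[(D_-'-D_+')e^{-D_--D_+}\big]=\int_0^\infty(H_pH_q'-H_p'H_q)\\&=\frac\alpha{2+pq}\Big[\frac{q-p}{2+\alpha}+\frac{p(1+q)}{2-p\alpha}-\frac{q(1+p)}{2-q\alpha}\Big]\\&=-\frac{2(q-p)\alpha^2}{(2+\alpha)(2-p\alpha)(2-q\alpha)}.\end{aligned}$$
Runs of each label start at rate $pq$. A negative run has mean length $p/q$, so its tent has $\mathbb EB=p/q+1+\Delta$. For either label, $\mathbb E\Sigma=2\mathbb E[1/\nu_\alpha]$. Hence
$$g_p(a)=p+pq\Delta-2pq\,a\,\mathbb E[1/\nu_\alpha]+pq\,\mathbb E_-(a_+\Sigma-B)_+-pq\,\mathbb E_+(a_-\Sigma-B)_+,$$
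where $\mathbb E_\pm$ conditions on a run with label $\pm1$. Since $B\ge(1-\alpha)\Sigma$, the last two terms vanish for $\alpha\le\frac12$. This proves Eq. (3).

If the run contains a tall sample, then $B\ge(1+\alpha)\Sigma$, and it contributes to neither of these two terms. A positive run has no tall sample with probability $O(p)$, and a negative run has several samples with probability $p$. As $p\to0$ with $a$ fixed, these cases contribute $O_a(p^2)$.

The remaining case is a single short negative sample, of probability $q/2$. There $B=(1-\alpha)\Sigma$ and $\mathbb E\Sigma=2\int_0^\infty e^{-(1-\alpha)x}H_q(x)\,dx\to2/(2-\alpha)$. Thus
$$\frac{g_p(a)}p\to1-\frac{a^2+4a}{4-a^2}+\frac{(2a-1)_+}{2-a},$$
which is Eq. (4).

Finally, a negative run that starts with a tall sample has $A_k\ge\Sigma\ge(E_k+E_{k^+})/4$. This gives $g_p\ge pq/4$. A gap lying between two tall samples of one positive run contains no errors, and a given gap is of this kind with probability $(q/(1+p))^2$. This gives $g_p\le4p/(1+p)^2\le\min\{1,4p\}$. ∎

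### B.2 Limit theorems

The periodic sample and the two-sided sequence give the same local quantities, except at $O(K)$ indices near $1$ and $m$. W.h.p. the gaps there satisfy $E_i\ge K^{-2}$, so these indices contribute $O(K^3)=o(m)$ to the sums below. We write $a_i=\mathbf u\cdot\mathbf x(\pi i/m)$.

**Lemma B.1.** *Fix $\epsilon>0$, and let $X_i$ be $R_i$ or $A_i$. In probability,*
$$\frac\pi m\sum_{i:\,\pi i/m\in J}X_i(a_i)-\int_J\mathbb EX_0(\mathbf u\cdot\mathbf x(t))\,dt\to0,$$
*uniformly over $\|\mathbf u\|\le2$ and over intervals $J\subseteq[0,\pi]$ on which $|\mathbf u\cdot\mathbf x(t)|\le1-\epsilon$.*

*Proof.* The $X_i$ form a stationary ergodic sequence of continuous functions on $[-1+\epsilon,1-\epsilon]$, with integrable supremum. Divide $[0,\pi]$ into $M$ equal blocks. On each block, replace $a_i$ by a single point of a fixed grid of mesh $1/M$. The ergodic theorem applies to each of the finitely many pairs of a block and a grid point. It also bounds the replacement error by the expected modulus of continuity at scale $O(1/M)$, and the two end blocks by $O(1/M)$. Both bounds vanish as $M\to\infty$. ∎

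**Lemma B.2.** *Let*
$$\mathbf Z_m=\frac1{2pqm}\sum_{i\le m}\frac{\xi_i}{E_i}\,\mathbf x(\pi i/m).$$
*Then $\mathbf Z_m\Rightarrow\mathbf Z$, where $\mathbf Z$ is rotation invariant and $\Pr[\|\mathbf Z\|>x]=(1+x^2)^{-1/2}$.*

*Proof.* For $E\sim{\rm Exp}(1)$ and $\lambda\to0$,
$$\mathbb E\cos(\lambda/E)=1-(\tfrac\pi2+o(1))|\lambda|,\qquad\beta(\lambda):=\mathbb E\sin(\lambda/E)=O(|\lambda|\log(1/|\lambda|)).$$
Fix $\mathbf v\in\mathbb R^2$ and put $\lambda_i=\xi_i\,\mathbf v\cdot\mathbf x(\pi i/m)/(2pqm)$. Given the labels and signs, the logarithm of the characteristic function at $\mathbf v$ is
$$-\tfrac\pi2\sum_i|\lambda_i|+\mathrm i\sum_i\beta(\lambda_i)+o(1).$$
The $\xi_i$ are symmetric and 1-dependent, and $\beta$ is odd. So the second sum has mean zero and variance $O(\log^2m/m)$. Since $\mathbb E|\xi_i|=2pq$, we have $\sum_i|\lambda_i|\to\frac2\pi\|\mathbf v\|$. The characteristic function therefore tends to $e^{-\|\mathbf v\|}$, which belongs to the bivariate Cauchy density $\frac1{2\pi}(1+\|\mathbf z\|^2)^{-3/2}$. ∎

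### B.3 Comparison with the network

**Lemma B.3.** *Fix $\epsilon>0$. Suppose that $\|\mathbf u\|\le2$, $|a|\le1-\epsilon$ and $|a-\mathbf u\cdot\mathbf x(t_k)|\le3m^{-1/3}$. Put $\rho=\rho_k(a)$. For large $m$:*

*(a) Some admissible line at $k$ has $S_k=(1+\eta)\Lambda/\rho$.*

*(b) For any admissible line at $k$, the number $\tilde\rho=\Lambda/((1+\eta)S_k)$ satisfies $\tilde\rho\le\rho$ and $|\Lambda(z_k-t_k)-D^L(\rho)|\le2(\rho-\tilde\rho)$.*

*Proof.* On the two runs, the ratios $h_j(\mathbf u)/(1-ay_js_j)$ and $\sin(t_j-z_k)/(t_j-z_k)$ are $1+o(\eta)$. For (a), take $\Lambda(z_k-t_k)=D^L(\rho)$. For (b), admissibility gives
$$D^L(\tilde\rho)\le\Lambda(z_k-t_k)\le E_k-D^R(\tilde\rho).$$
The claims follow because $D^L$ and $D^R$ are strictly increasing and 2-Lipschitz. ∎

Call a line of a zigzag *tight* if replacing it by another admissible line cannot decrease $V$.

**Lemma B.4.** *Let $\mathbf u$ and $J$ be as in Lemma B.1, and let $V(F)\le5m^2K$. Suppose that on $J$ the function $F$ is a zigzag of admissible lines, all but at most $\sqrt m$ of which are tight. Then the set $\{t\in J:F(t)+\mathbf u\cdot\mathbf x(t)\le0\}$ has length*
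$$\int_Jg_p(\mathbf u\cdot\mathbf x(t))\,dt+o(1)$$
*in probability, uniformly over $\mathbf u,J,F$.*

*Proof.* Compare a tight line with the line of Lemma B.3(a). By Eq. (5),
$$S_k\le(1+\eta)\Lambda/\rho+\delta^2(S_{k^-}+S_k+S_{k^+}).$$
Since $\tilde\rho\le\rho\le K/\epsilon$, this yields
$$0\le\rho-\tilde\rho\le\rho^2\Big(\frac1{\tilde\rho}-\frac1\rho\Big)=O_\epsilon\Big(\eta K+\frac{\delta^2K^2}\Lambda(S_{k^-}+S_k+S_{k^+})\Big).$$
These bounds sum to $o(m)$. Apply them with $a=a_k$ to both lines of the tent $[z_k,z_{k^+}]$. By Lemma B.3(b), the rescaled zeros and reciprocal slopes differ from those of the local model by $o(m)$ in total.

Within a tent, replacing the sines by their arguments and $\mathbf u\cdot\mathbf x(t)$ by $a_k$ shifts the threshold by $O(m^{-1/3})$. This changes the rescaled length of the error set by $O_\epsilon(Km^{-1/3})$. The expression defining $A_k$ is Lipschitz in $B$ and $\Sigma$. The tents that have a non-tight line, or lie near an endpoint of $J$, have total length $o(1)$. So the required length is $\Lambda^{-1}\sum_{\pi k/m\in J}A_k(a_k)+o(1)$, and Lemma B.1 applies. ∎

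Changing the signs of $\mathbf u$ and of all $s_i$ gives the same result on the other half circle.

## C Proofs of the main results

### C.1 Proof of Theorem 3.1

Define the convex functions
$$G_m(\mathbf u)=\frac{C(\mathbf u)-C(\mathbf 0)}{4pq\Lambda m}+\mathbf Z_m\cdot\mathbf u,\qquad\Phi(\mathbf u)=\begin{cases}\frac1\pi\int_0^\pi\varphi_p(\mathbf u\cdot\mathbf x(t))\,dt&\|\mathbf u\|\le1,\\ \infty&\|\mathbf u\|>1.\end{cases}$$

**Step 1: inside the disc.** Fix $\|\mathbf u\|<1$. Lemmas A.1 and B.3 and Eq. (5) give
$$C(\mathbf u)=(1+O(\eta))\,2\Lambda\sum_k\frac1{\rho_k(a_k)}.$$
The sum is at most $4mK$, and $\eta K\to0$. By Eqs. (6) and (8) and Lemma B.1, in probability,
$$G_m(\mathbf u)=\frac1{2pqm}\sum_kR_k(a_k)+o(1)\to\Phi(\mathbf u).$$
We also record that $C(\mathbf 0)\le5m^2K$.

**Step 2: outside the disc.** Fix $\|\mathbf u\|=1+3\epsilon>1$, and let $F$ attain $C(\mathbf u)$. By $(*)$, $F$ has a zero within $\delta$ of every point. Since $|F'|\le V(F)/2$, we get $|F|\le\delta V(F)/2$. Between kinks $F''=-F$, so the variation of $F'$ over a period is at most $(1+2\delta)C(\mathbf u)$.

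At each switch, choose $\zeta_k\in(t_k,t_{k+1})$ with
$$y_{k+1}F'(\zeta_k)\ge\Lambda(h_k+h_{k+1})/E_k.$$
Call $k$ *special* if both adjacent runs have at least three samples, $h_k,h_{k+1}\le-\epsilon$, and $h_{k-1},h_{k+2}>0$. For special $k$, choose instead $\zeta_k\in(t_{k-1},t_{k+2})$ with $y_{k+1}F'(\zeta_k)\ge0$. The points $\zeta_k$ remain ordered, and the signs $y_{k+1}$ alternate. Thus
$$(1+2\delta)C(\mathbf u)\ge2\sum_ky_{k+1}F'(\zeta_k)\ge2\Lambda\Big(\sum_k\frac{h_k+h_{k+1}}{E_k}+\sum_{k\text{ special}}\frac{2\epsilon}{E_k}\Big).$$
Since $h_k+h_{k+1}=2-a_k\xi_k+O(m^{-1/3})$, it follows that
$$G_m(\mathbf u)\ge\frac\epsilon m\sum_{k\text{ special}}\frac1{E_k}-o(1).$$
There is an interval of $\Omega(m)$ indices on which $a_k$ has constant sign and $|a_k|\ge1+2\epsilon$. On it, every occurrence of one fixed pattern of six pairs $(y,s)$ gives a special switch. As $\mathbb E[1/E_0]=\infty$, the ergodic theorem shows that $G_m(\mathbf u)\to\infty$ in probability.

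**Step 3: the minimizers of $C$.** These are the minimizers of $G_m(\mathbf u)-\mathbf Z_m\cdot\mathbf u$. The function $\Phi$ is radial, with radial derivative $\Gamma_p$. So $\Phi(\mathbf u)-\mathbf z\cdot\mathbf u$ has the unique minimizer
$$\mathcal U(\mathbf z)=\Gamma_p^{-1}\big(\min\{\|\mathbf z\|,\Gamma_p(1)\}\big)\frac{\mathbf z}{\|\mathbf z\|},\qquad\mathcal U(\mathbf 0)=\mathbf 0,$$
which is continuous in $\mathbf z$.

We use the following fact (Rockafellar and Wets, 1998, 7.17 and 7.32–7.33). Suppose that finite convex functions converge on a dense subset of $\mathbb R^2$ to a lower semicontinuous convex function. Suppose also that the limit has a unique minimizer and a bounded domain with nonempty interior. Then the functions eventually attain their minima, and their minimizers converge to that of the limit.

By Steps 1 and 2, every subsequence has a further subsequence along which, almost surely, $G_m\to\Phi$ on a countable dense set. Along it, the fact applies to $G_m(\mathbf u)-\mathbf z_m\cdot\mathbf u$ for every convergent sequence $\mathbf z_m$, so its conclusion is uniform over bounded $\mathbf z$. Since $\mathbf Z_m$ is tight, w.h.p. $C$ attains its minimum, and
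$$\sup_{\mathbf u\in\arg\min C}\|\mathbf u-\mathcal U(\mathbf Z_m)\|\to0\quad\text{in probability.}\tag{9}$$
By Lemma B.2, $\mathcal U(\mathbf Z_m)\Rightarrow\mathbf U:=\mathcal U(\mathbf Z)$, which has the stated law.

**Step 4: back to networks.** Take $\mathbf u\in\arg\min C$, so that $\|\mathbf u\|\le2$ w.h.p., and take an optimal $F$ with at most $m$ kinks. Splitting each kink between its two orientations uses at most $2m$ neurons and gives $\frac12\|\boldsymbol\theta\|^2=V(F)$. The linear parts obtained in this way form the convex set $\frac12\sum[-|\kappa|,|\kappa|]\,\mathbf x'(\tau)$. We claim that it contains $\mathbf u$. Its support function at $\mathbf x(t)$ is $\frac12\sum|\kappa||\sin(t-\tau)|$, so it suffices to show that this is at least $2$ for every $t$.

By $(*)$, within $O(\delta)$ of $t+\pi/2$ there are points $r_1<r_2<r_3$ with $F(r_1),F(r_3)\ge\frac12$ and $F(r_2)\le-\frac12$. Write $\mathbf x(r_2)=\lambda\mathbf x(r_1)+\mu\mathbf x(r_3)$ with $0<\lambda,\mu\le1$. Then
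$$\lambda F(r_1)+\mu F(r_3)-F(r_2)\ge\tfrac12.$$
A kink contributes $O(\delta|\kappa|)$ to the left side if it lies in $(r_1,r_3)$ modulo $\pi$, and zero otherwise. So these kinks have total size $\Omega(1/\delta)$, which proves the claim.

Hence the value of Problem (1) is $2\min C$. For every global minimum, the linear part minimizes $C$ and the even part attains this value. Eq. (9) now gives the first assertion of the theorem.

**Step 5: the errors.** Fix $\epsilon>0$. W.h.p. $\|\mathbf u\|\le1+\epsilon$, so the set where $|\mathbf u\cdot\mathbf x|>1-\epsilon$ has measure $O(\sqrt\epsilon)$. On its complement, $F$ is a zigzag by Lemma A.1, and its lines are tight by optimality. Also $V(F)\le C(\mathbf 0)\le5m^2K$. Apply Lemma B.4 on both half circles and let $\epsilon\to0$. This gives Eq. (2), uniformly over all global minima. ∎

### C.2 Proof of Corollary 3.3

The function $\Psi_p$ is continuous on $[0,\infty)$ by bounded convergence, so Theorem 3.1 gives the limit in distribution. Since $\|\mathbf U\|$ has support $[0,1]$, the limit has support $\Psi_p([0,1])$. This is a non-degenerate interval by Eq. (3).

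Let $I$ be an open interval with rational endpoints that meets $\Psi_p([0,1])$. The probability that all global minima for the first $m$ samples have error in $I$ is bounded away from zero for large $m$. So with positive probability this happens infinitely often. The latter event is invariant under finite permutations of the sample, and the Hewitt–Savage law gives it probability one. Intersect over all such $I$. ∎

### C.3 Proof of Theorem 4.1

W.h.p. there is an index $K<i<m-K$ with
$$y_i=-1,\quad y_{i+1}=1,\quad s_i=-s_{i+1},\quad s_{i+1}\mathbf x(\pi i/m)=\mathbf u_0+o(1),\quad E_{i-1},E_i,E_{i+1}\in[1,2].$$
Indeed, each index in a suitable window of $\sqrt m$ indices qualifies with constant probability, and these events are finitely dependent.

Fix $M>0$, and move sample $i+1$ until $E_i=1/(pqMm)$. It moves by at most $2/\Lambda\le8/m$. Since $\xi_i=2s_{i+1}$, the vector $\mathbf Z_m$ changes by $M\mathbf u_0+o(1)$.

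The event of Appendix A.2 still holds w.h.p. Only $O(K)$ terms change in Lemma B.1. Before and after the move, each is $O_\epsilon(K^2+\max_jW_j)$, with $W_j$ computed on the original sample. This is $o(m/K)$ in probability, because $\mathbb EW_j^{3/2}<\infty$. The divergent sum in Step 2 decreases by at most $O(1)$.

So Appendix C.1 applies to the modified sample. It gives Eq. (2) and
$$\mathbf u=\mathcal U(\mathbf Z_m+M\mathbf u_0)+o(1).$$
Let $M\to\infty$ sufficiently slowly. Since $\mathbf Z_m$ is tight, $\mathbf u\to\mathbf u_0$ in probability. ∎

### C.4 Proof of Theorem 4.2

Fix a closed disc $\mathcal B$ centered at $\mathbf u_0$ and contained in the open unit disc. All $o(\cdot)$ terms below are in probability.

**Choosing the orientations.** Let $Q$ be the set of switches with $m^{-3/4}\le E_k\le m^{-2/3}$. W.h.p. there are $O(m^{1/3})$ indices with $E_i\le m^{-2/3}$, and they are more than $3K$ away from each other and from $1$ and $m$. Given the sample, draw independent signs $\omega_k$, $k\in Q$, with means $(\xi_k+\mathbf u_0\cdot\mathbf x(\pi k/m))/4$.

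Assign an orientation $o_k$ to the tent that follows each switch $k$. A zigzag then defines a network with $\frac12\|\boldsymbol\theta\|^2=V(F)$ and linear part $\frac12\sum_ko_k(\mathbf b_{k^+}-\mathbf b_k)$. Take $o=+1$ everywhere, except on one of the two tents adjacent to each $k\in Q$. Choose that tent so that $S_k\mathbf x'(z_k)$ gets coefficient $\omega_k$. Telescoping, and using $\mathbf b_{k+m}=-\mathbf b_k$, gives
$$\mathbf u=\sum_{k\in Q'}\omega_kS_k\mathbf x'(z_k).\tag{10}$$
Here $Q'$ consists of $Q$, one neighboring switch for each element of $Q$, and the first switch. The additional coefficients $\omega_k$ are also signs.

We claim that for some constant $c>0$, uniformly over $\mathbf u\in\mathcal B$,
$$\Big\|\sum_{k\in Q'}\frac{\omega_k\,\mathbf x'(\pi k/m)}{\rho_k(a_k)}\Big\|=\big(c\|\mathbf u-\mathbf u_0\|+o(1)\big)\,m\log m.\tag{11}$$
Expand the sum using Eq. (6). The indices in $Q'\setminus Q$ and the terms $R_k$ contribute $O(m)$. The rest is affine in $\mathbf u$, and has variance $O(m^{7/4})$ by 1-dependence. To compute its mean, note that at a switch
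$$\mathbb E[\omega_k(2-a_k\xi_k)]=\tfrac12(\mathbf u_0-\mathbf u)\cdot\mathbf x(\pi k/m),\qquad\mathbb E\big[E_k^{-1}\mathbb 1\{k\in Q\}\big]\sim\tfrac1{12}\log m.$$
Since $\int_0^\pi\mathbf x'(t)\mathbf x(t)^\top dt$ is $\pi/2$ times a rotation, Eq. (11) follows.

**Minimizing with these orientations.** Let $\mathcal F$ be the set of zigzags whose linear part (10) lies in $\mathcal B$, and whose lines are admissible for that linear part. Put $Y=\sum_k2/E_k$. By Lemmas B.1 and B.2, uniformly on $\mathcal B$,
$$\sum_k1/\rho_k(a_k)=Y+o(m\log m).$$
For $F\in\mathcal F$, the sum in Eq. (10) has norm at most one. Comparing it with Eq. (11) gives
$$\sum_k\big|S_k/\Lambda-1/\rho_k(a_k)\big|\ge\big(c\|\mathbf u-\mathbf u_0\|-o(1)\big)m\log m.$$
By Lemma B.3(b), the negative differences sum to $o(m)$ in absolute value. Hence Eq. (5) yields
$$\frac{V(F)}{2\Lambda}\ge Y+\big(c\|\mathbf u-\mathbf u_0\|-o(1)\big)m\log m.\tag{12}$$

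Next, take the lines of Lemma B.3(a) for $\mathbf u_0$. By Eq. (11), their sum (10) has norm $o(m^2\log m)$. W.h.p. the vectors $\omega_k\mathbf x'(z_k)$, $k\in Q$, come within $0.1$ of every unit vector. We can therefore make this sum exactly $\mathbf u_0$ by increasing two slopes by $o(m^2\log m)$. Increasing a slope preserves admissibility. So $\mathcal F$ contains a zigzag with $V/(2\Lambda)\le Y+o(m\log m)$.

The sublevel sets of $V$ in $\mathcal F$ are compact, so $V$ has a minimizer $F$ in $\mathcal F$. By Eq. (12), its linear part is $\mathbf u_0+o(1)$. Its lines outside $Q'$ are tight, since changing them does not affect Eq. (10). Lemma B.4 now gives Eq. (2).

**Local minimality.** Realize $F$ by a network $\boldsymbol\theta$ with $n$ nonzero balanced neurons, splitting neurons into identical copies as needed. Let $\tilde{\boldsymbol\theta}$ be feasible and sufficiently close to $\boldsymbol\theta$, with even part $\tilde F$. Its kinks form one cluster near each kink of $F$, and each cluster has a common sign and orientation.

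Extend the pieces of $\tilde F$ between the clusters to a zigzag $\hat F$. This replaces the jumps in each cluster by their sum, so the linear part is unchanged and $V(\hat F)\le V(\tilde F)$. Since the kinks in a cluster share a sign, $y\hat F\ge y\tilde F$ on every tent with label $y$. The linear part still lies in $\mathcal B$, so $\hat F\in\mathcal F$. Therefore
$$\tfrac12\|\tilde{\boldsymbol\theta}\|^2\ge V(\hat F)\ge V(F)=\tfrac12\|\boldsymbol\theta\|^2.\qquad∎$$
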